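# Exact Error Exponents for Partial Recovery in the Large-Degree Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the best decoder mislabels more than a given fraction $\alpha$ of the nodes in the symmetric two-community stochastic block model. We work in the limit of large average degree, at any fixed signal-to-noise ratio. For every $\alpha$ below the optimal typical error fraction $\alpha^*$, we find the exact exponent of the success probability. For every $\alpha$ above $\alpha^*$, we prove a sphere-packing bound on the exponent of the failure probability, and show that lists of bounded size approach it. Both exponents come from one Parisi-type rate function. On an interval above $\alpha^*$, the bound has a single-letter form and is attained by one soft estimate. For ordinary decoders, both exponents behave as $(\alpha-\alpha^*)^2/(2V)$ near $\alpha^*$, with an explicit dispersion $V$.

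## I. Introduction

A sparse network does not determine the community of every node, so the realistic goal of community detection is partial recovery. For the two-community stochastic block model (SBM), the smallest typical error fraction is now known. It plays the role that capacity plays in channel coding.

As in channel coding, this number does not measure reliability. If we tolerate more errors, how small can the failure probability be? If we demand fewer, how quickly does the success probability vanish? Answering these questions requires optimizing the decoder on exponentially rare graphs, where the analysis of belief propagation does not apply.

### A. The Model and the Recovery Criteria

The label vector $\sigma$ is uniform on $\{\pm1\}^n$. Given $\sigma$, pairs of nodes are joined independently, with probability $a/n$ for equal labels and $b/n$ for different labels, where $a>b>0$ are known. Put
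$$d=\frac{a+b}{2},\qquad \theta=\frac{a-b}{a+b},\qquad \lambda^2=d\theta^2=\frac{(a-b)^2}{2(a+b)}.$$

Let $R(x,y)=\frac1n\sum_i x_iy_i$ and $r(\sigma,x)=\frac12(1-|R(\sigma,x)|)$. For $x\in\{\pm1\}^n$, this is the fraction of errors up to relabeling. We call $x\in[-1,1]^n$ a *soft* estimate. Define
$$P_{\rm e}^{(L)}(\alpha)=\min \mathbb P\big[r(\sigma,x^\ell)>\alpha\text{ for all }\ell\le L\big],\qquad P_{\rm c}(\alpha)=1-P_{\rm e}^{(1)}(\alpha).$$
The minimum is over decoders mapping the graph to $x^1,\dots,x^L\in\{\pm1\}^n$. We write $P^{(L)}_{\rm soft}(\alpha)$ for the minimum when soft estimates are allowed.

For such a probability $P$, set
$$\underline{\mathsf e}(P)=\liminf_{d\to\infty}\liminf_{n\to\infty}-\tfrac1n\log P,$$
with $\lambda$ held fixed. Define $\overline{\mathsf e}(P)$ with upper limits, and write $\mathsf e(P)$ when the two agree.

### B. Previous Work and Contributions

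Scarlett and Cevher [1] bounded the average error fraction and showed that minimum bisection fails with exponentially small probability. As $d\to\infty$, their argument gives the exponent $\frac12\lambda^2\alpha(1-\alpha)-H_2(\alpha)$ when this is positive, which requires $\lambda^2>8\log2$. They asked for better high-probability bounds.

The optimal average error was determined in [2], [3]; see [4], [5] for large degree and [6] for diverging $\lambda$. Hopkins et al. [7] approach the optimal average error even after a small linear number of edge corruptions. These works do not determine the exponent of the failure probability or of the success probability.

We obtain three counterparts of classical results in channel coding:

1. the exact strong converse exponent, for all $\lambda$ and $\alpha$ (compare [8]);
2. the exact reliability function under list decoding, for all $\lambda$ and $\alpha$ (compare [9]);
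3. the dispersion governing both exponents near the threshold (compare [10]).

The main new step expresses the loss of the best list decoder as the maximum of a TAP free energy over an $\ell_1$ ball. We use the generalized TAP free energy of Subag [11] and Chen, Panchenko and Subag [12]. To compute its exponential moments, we extend Talagrand's fractional moment formula [13] beyond $\pm1$ spins. Related large deviation results for spin glasses appear in [14], [15]. Our results for a single estimate near $\alpha^*$ also use the local convexity theorem of Celentano, Fan and Mei [16].

### C. Notation

Logarithms are natural, $H_2$ is the binary entropy, and $h(z)=H_2(\frac{1+z}2)$. The variable $\xi$ is standard normal. Vector norms are normalized: $\|m\|_p^p=\frac1n\sum_i|m_i|^p$. We take $\operatorname{sign}(0)=1$.

Let $\mathcal M$ be the compact space of probability measures on $[-1,1]$, with the Wasserstein metric $W_2$. Put $q_\mu=\int z^2d\mu$ and $\rho_\mu=\int|z|\,d\mu$. The empirical law of the entries of $m$ is $\mu_m$. For a function $f$ on $[-1,1]$ or on a finite subset, $f^*(x)=\max_z\{zx-f(z)\}$. Throughout, $\rho=1-2\alpha$.

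## II. Main Results

### A. The Rate Function

Let $\gamma\ge0$ be a step function on an interval. To a step of height $c$ and length $\Delta$, associate the map
$$\varphi\mapsto \tfrac1c\log\mathbb E\exp\big(c\,\varphi(\cdot+\lambda\sqrt\Delta\,\xi)\big),$$
read as an expectation when $c=0$. The operator $\mathsf T_\gamma$ applies these maps in turn, starting with the rightmost step. With $q=q_\mu$, define
$$\Lambda(\mu)=\inf_{\gamma,f}\Big\{\mathsf T_\gamma f^*(0)+\int f\,d\mu-\frac{\lambda^2}2\int_0^q s\gamma(s)\,ds\Big\},\tag{1}$$
$$\mathrm{TAP}(\mu)=\inf_{\zeta}\Big\{\int\inf_x\big[(\mathsf T_\zeta\log2\cosh)(x)-zx\big]\mu(dz)-\frac{\lambda^2}2\int_q^1 s\zeta(s)\,ds\Big\}.\tag{2}$$
Here $f\in C[-1,1]$, and $\gamma:[0,q]\to[1,\infty)$ and $\zeta:[q,1]\to[0,1]$ are nondecreasing step functions. Set
$$I(\mu)=\frac{\lambda^2}4+\log2-\Lambda(\mu)-\mathrm{TAP}(\mu),$$
$$E_{\rm sp}(\alpha)=\min_{\rho_\mu\le1-2\alpha}I(\mu),\qquad E_{\rm sc}(\alpha)=\min_{\rho_\mu\ge1-2\alpha}I(\mu).$$

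Let $X_q=\lambda^2q+\lambda\sqrt q\,\xi$ and $g(q)=\mathbb E\tanh^2X_q$. The function $g$ is increasing and strictly concave, with $g'(0)=\lambda^2$ [4]. Its largest fixed point $q^*$ is positive exactly when $\lambda>1$, and then $g'(q^*)<1$. Let $\mu^*$ be the symmetrized law of $\tanh X_{q^*}$, and put
$$\alpha^*=\mathbb P[\xi>\lambda\sqrt{q^*}]=\tfrac12(1-\rho_{\mu^*}).$$

**Proposition 1.** *The function $I$ is continuous and nonnegative, and $\mu^*$ is its only zero. The functions $E_{\rm sp}$ and $E_{\rm sc}$ are continuous on $(0,\frac12)$. They are positive exactly for $\alpha>\alpha^*$ and for $\alpha<\alpha^*$, respectively.*

### B. Necessary Conditions

**Theorem 1** (Necessary Conditions). *For every $\lambda>0$, $\alpha\in(0,\frac12)$ and $L\ge1$,*
$$\overline{\mathsf e}\big(P_{\rm e}^{(L)}(\alpha)\big)\le\overline{\mathsf e}\big(P_{\rm soft}^{(L)}(\alpha)\big)\le E_{\rm sp}(\alpha),\qquad \underline{\mathsf e}\big(P_{\rm c}(\alpha)\big)\ge E_{\rm sc}(\alpha).$$

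The proof finds many plausible label vectors that surround a center $m$ in nearly orthogonal directions. Most of them have overlap at most about $\|m\|_1$ with every member of a short list.

### C. Sufficient Conditions

Both bounds are tight.

**Theorem 2** (Matching Sufficient Conditions). *For every $\lambda>0$ and $\alpha\in(0,\frac12)$,*
$$\lim_{L\to\infty}\underline{\mathsf e}\big(P_{\rm e}^{(L)}(\alpha)\big)=E_{\rm sp}(\alpha),\qquad \mathsf e\big(P_{\rm c}(\alpha)\big)=E_{\rm sc}(\alpha).$$
*For fixed $a$ and $b$, every limit point of $-\frac1n\log P_{\rm c}(\alpha)$ is within $C(1+\lambda^2)\theta^{1/3}$ of $E_{\rm sc}(\alpha)$, where $C$ is an absolute constant.*

Near $\alpha^*$ the formula simplifies, and one estimate suffices. For $\psi\in C[-1,1]$, let
$$\varphi_\psi(x)=\max_{|z|\le1}\{zx+h(z)+\psi(z)\},\qquad K(q,\psi)=\log\mathbb Ee^{\varphi_\psi(\lambda\sqrt q\,\xi)}-\log2-\frac{\lambda^2q}2.$$

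**Theorem 3** (Refined Conditions). *For every $\lambda>1$ there is $\alpha_{\rm cr}>\alpha^*$ such that the following hold.*

*(i) For $\alpha\in(\alpha^*,\alpha_{\rm cr})$,*
$$E_{\rm sp}(\alpha)=\min_{q\in[q^*/2,1]}\ \sup_{u\in\mathbb R,\ v\le0}\big\{uq+v(1-2\alpha)-K(q,uz^2+v|z|)\big\}.\tag{3}$$

*(ii) For the same $\alpha$, we have $\mathsf e(P^{(1)}_{\rm soft}(\alpha))=E_{\rm sp}(\alpha)$.*

*(iii) The exponents $\underline{\mathsf e}(P^{(1)}_{\rm e}(\alpha))$ and $\overline{\mathsf e}(P^{(1)}_{\rm e}(\alpha))$ as $\alpha\downarrow\alpha^*$, and $\mathsf e(P_{\rm c}(\alpha))$ as $\alpha\uparrow\alpha^*$, all equal*
$$(1+o(1))\frac{(\alpha-\alpha^*)^2}{2V},$$
*where*
$$V=\operatorname{Var}\Big[\mathbb 1\{X_{q^*}<0\}+\frac\kappa2(1-\tanh X_{q^*})^2\Big],\qquad \kappa=\frac{\lambda e^{-\lambda^2q^*/2}}{\sqrt{2\pi q^*}\,(1-g'(q^*))}.$$

### D. Discussion

If the node errors were independent, $V$ would equal $\alpha^*(1-\alpha^*)$. The term containing $\kappa$ accounts for feedback: inaccurate estimates of some labels lower the effective signal-to-noise ratio for the others.

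The formulas are exact only as $d\to\infty$, and our decoders are not efficient. For a single $\pm1$ estimate and $\alpha>\alpha^*$, we determine the exponent only to leading order in $\alpha-\alpha^*$. Its exact value remains open, and the following example shows that it can be smaller than $E_{\rm sp}$.

### E. Example

Consider large $\lambda$. Section III-C identifies $\Lambda(\mu)$ as the exponential moment of a Gaussian maximum, so Gaussian concentration gives $0\le\Lambda(\mu)-\lambda^2q_\mu^2/4\le\lambda$. From (2), $0\le\mathrm{TAP}(\mu)\le\log2+\lambda$. Since $q_\mu\le\rho_\mu$, with equality for laws on $\{0,\pm1\}$,
$$E_{\rm sp}(\alpha)=\lambda^2\alpha(1-\alpha)+O(\lambda).$$
To leading order, this is twice the exponent obtained in [1].

In contrast, every single $\pm1$ estimate fails on some point of a fixed subcube of dimension $\lfloor\alpha n\rfloor+1$. In the notation of Section III-B, the failure probability is thus at least $\mathbb E_0\min\nu(\sigma)$, with the minimum over that subcube. Integrate exactly over the entries of $Y$ joining two fixed coordinates, and apply Jensen's inequality to the rest. This bounds the exponent by $\frac14\lambda^2\alpha(2-\alpha)+O(\lambda)$, which is below $E_{\rm sp}(\alpha)$ for large $\lambda$.

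## III. Proofs

### A. Reduction to a Gaussian Model

In the Gaussian model one observes $Y=\frac\lambda{\sqrt n}\sigma\sigma^{\mathsf T}+N$. The matrix $N$ is symmetric, with independent centered Gaussian entries of variance $1$ above the diagonal and $2$ on it. We use Lindeberg's method as in [4], but with multiplicative errors.

**Lemma 1.** *Let $\mathcal S$ be a family of at most $e^{Dn}$ nonempty subsets of $\{\pm1\}^n$. Let $\Pi$ be the minimum of $\mathbb P[\sigma\in S]$ over decoders choosing $S\in\mathcal S$ in the SBM, and let $\Pi'$ be its Gaussian counterpart. Then*
$$\tfrac1n|\log\Pi-\log\Pi'|\le C(D+\lambda^2)\theta^{1/3}+o(1).$$
*The same holds for the maximum.*

*Proof.* In both models, the likelihood is $\prod_{i<j}(1+\sigma_i\sigma_jU_{ij})$ with respect to a reference law under which the $U_{ij}$ are i.i.d. and centered.

- For the SBM, the reference is $G(n,d/n)$ and $U_{ij}=\theta(A_{ij}-d/n)/(1-d/n)$, where $A$ is the adjacency matrix.
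- For the Gaussian model, the reference is the product of the marginal laws of the $Y_{ij}$, and $U_{ij}=\tanh(\lambda Y_{ij}/\sqrt n)$.

In both cases $|U|<1$ and $\mathbb EU^2=\lambda^2/n+O(n^{-2})$. Also $\mathbb E|U|^3\le2\lambda^2\theta/n$ for large $n$.

Let $Z_S=2^{-n}\sum_{\sigma\in S}\prod_{i<j}(1+\sigma_i\sigma_jU_{ij})$. The optimal probability is $\mathbb E\min_SZ_S$ or $\mathbb E\max_SZ_S$. Put $B=\theta^{-1/3}$. Replace the extremum by $\Psi=(\sum_SZ_S^\beta)^{1/\beta}$, with $\beta=-B$ or $\beta=B$ respectively. This costs a factor of at most $e^{Dn/B}$.

As a function of one variable $u=U_{ij}$, we have $\Psi(u)=\Psi(0)\chi(u)$, where
$$\chi(u)=\Big(\sum_Sw_S(1+c_Su)^\beta\Big)^{1/\beta},$$
$w$ is a probability vector, and $|c_S|\le1$. Thus $|\chi(u)-1|\le|u|$, and
$$|\chi(u)-1-c_1u-c_2u^2|\le CB^2|u|^3$$
with $|c_1|\le1$ and $|c_2|\le B$. For $|u|\le\frac12$ this is Taylor's theorem, and otherwise it is immediate.

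Replacing one SBM variable by a Gaussian-model variable therefore multiplies $\mathbb E\Psi$ by $1+O(B^2\lambda^2\theta/n)+o(1/n)$. Replace all $\binom n2$ of them. ∎

For lists of size $L$ we take $D=L\log2$. Soft estimates are first rounded to a finite grid, which changes $r$ by an arbitrarily small amount. Since $\theta\to0$ as $d\to\infty$ and the exponents are continuous, it suffices to prove the theorems in the Gaussian model. We work there from now on.

### B. Decoding and the TAP Free Energy

Let $\mathbb P_0$ be the law under which $Y=N$. Define
$$H(m)=\frac\lambda{2\sqrt n}m^{\mathsf T}Ym,\qquad \nu(\sigma)=2^{-n}e^{H(\sigma)-n\lambda^2/4},\qquad Z=\sum_\sigma\nu(\sigma).$$
Under $\mathbb P_0$, the field $H$ has covariance $n\lambda^2R^2/2$. The posterior is $\nu/Z$, and $\mathbb P[\sigma\in S(Y)]=\mathbb E_0\nu(S(Y))$. For $m\in[-1,1]^n$, put
$$F(m)=\frac{H(m)}n+\mathrm{TAP}(\mu_m)-\frac{\lambda^2}4-\log2.$$

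Let $B_k(m,\delta)$ be the set of tuples $(\sigma^1,\dots,\sigma^k)$ for which all $R(\sigma^i,m)$, and all $R(\sigma^i,\sigma^j)$ with $i\ne j$, differ from $R(m,m)$ by less than $\delta$.

We use two facts from [12]. First, $\mathrm{TAP}$ is continuous on $\mathcal M$. Second [12, Theorem 1], for any $c,\eta>0$, if $\delta$ is small enough and $k$ is large enough, then for large $n$
$$\sup_{m\in[-1,1]^n}\Big|\frac1{kn}\log\nu^{\otimes k}(B_k(m,\delta))-F(m)\Big|\le\frac\eta2\tag{4}$$
with $\mathbb P_0$-probability at least $1-e^{-cn}$.

Both $\mathbb E_0Z^2$ and $\mathbb E_0e^{2n\max F}$ are at most $e^{Cn}$. Since $c$ is arbitrary, Cauchy–Schwarz makes the exceptional event negligible in all exponents below.

**Lemma 2.** *Fix $c,\eta,\epsilon>0$ and $L$. There is $L_0$ such that, for large $n$, the following hold with $\mathbb P_0$-probability at least $1-2e^{-cn}$.*

*(a) For all $m,x^1,\dots,x^L\in[-1,1]^n$,*
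$$\nu\big\{\sigma:\max_\ell|R(\sigma-m,x^\ell)|\le\epsilon\big\}\ge e^{n(F(m)-\eta)}.$$

*(b) For every nonempty $S\subseteq\{\pm1\}^n$, we have $\frac1n\log\nu(S)\le\max_{\operatorname{conv}S}F+\eta$.*

*(c) For every $\rho\ge0$ there are $x^1,\dots,x^{L_0}\in\{\pm1\}^n$ with*
$$\frac1n\log\nu\big\{\sigma:\max_\ell|R(\sigma,x^\ell)|\le\rho\big\}\le\max_{\|m\|_1\le\rho+\epsilon}F(m)+\eta.$$

*Proof.* Outside probability $e^{-cn}$ we have $\|Y\|_{\rm op}=O(\sqrt n)$. Then $|F|\le C_1$ and $Z\le e^{C_1n}$, with $C_1$ depending only on $c$ and $\lambda$. Take $\delta$ small and $k>4/\delta$ large, and assume (4).

(a) For a tuple in $B_k(m,\delta)$, the Gram matrix $R(\sigma^i-m,\sigma^j-m)$ has diagonal entries at most $4$ and off-diagonal entries at most $3\delta$ in absolute value. Its norm is therefore at most $4k\delta$, and
$$\frac1k\sum_iR(\sigma^i-m,x)^2\le4\delta\qquad\text{for all }x\in[-1,1]^n.\tag{5}$$
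At most a fraction $t=4\delta L/\epsilon^2$ of the tuple lies outside the set $S$ in (a). Hence
$$\nu^{\otimes k}(B_k(m,\delta))\le2^k\nu(S)^{(1-t)k}Z^{tk}.$$
For small $\delta$, this and (4) give (a).

For (b) and (c), consider drawing $\sigma^1,\dots,\sigma^M$ successively. The vector $\sigma^j$ has law $\nu$ conditioned on a set $S_j$. This set may depend on the earlier draws, but always has $\nu(S_j)\ge w>0$.

Split $[-1,1]$ into intervals of length at most $\delta/2$. By Ramsey's theorem, we can choose $M=M(k,\delta)$ so that some $2k$ draws always have all their pairwise overlaps in one interval. Some fixed indices $j_1<\dots<j_{2k}$ then have this property with probability at least $2^{-M}$. Fix the draws up to time $j_k$ so that the conditional probability is still at least $2^{-M}$, and put
$$m=\frac1k\sum_{i\le k}\sigma^{j_i}.$$

When the property holds, $(\sigma^{j_{k+1}},\dots,\sigma^{j_{2k}})\in B_k(m,\delta)$, because $\delta/2+2/k<\delta$. Given its past, each draw has law at most $\nu/w$. Therefore $2^{-M}\le w^{-k}\nu^{\otimes k}(B_k(m,\delta))$, and for large $n$
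$$w\le e^{n(F(m)+\eta)}.\tag{6}$$
Taking every $S_j=S$ proves (b).

For (c), let $L_0=2^M$. Let $w$ be the minimum, over lists of size $L_0$, of the mass appearing in (c). We may assume $w>0$. Take $S_j$ to be the set in (c) for the list of the signs of all subset sums of $\sigma^1,\dots,\sigma^{j-1}$.

After time $j_k$ this list contains $x=\operatorname{sign}(m)$, so every later draw has $R(\sigma^j,x)\le\rho$. By (5), $\|m\|_1=R(m,x)\le\rho+2\sqrt\delta$. Now (6) proves (c). ∎

### C. Exponential Moments of the TAP Free Energy

**Lemma 3.** *The function $I$ is continuous. For every $O\subseteq\mathcal M$, all limit points of*
$$\frac1n\log\mathbb E_0\exp\Big(n\sup_{m:\,\mu_m\in O}F(m)\Big)$$
*lie between $-\inf_{\operatorname{int}O}I$ and $-\inf_{\operatorname{cl}O}I$.*

We first prove a formula at positive temperature. For a centered Gaussian field $X$, write $\widehat X=X-\frac12\mathbb EX^2$. Fix a finite set $\mathcal A\subset[-1,1]$, a function $f$ on $\mathcal A$, and $\beta>1$. Define
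$$Z_f=\sum_{x\in\mathcal A^n}e^{\widehat{\beta H}(x)-\beta\sum_if(x_i)},\qquad p_n(f)=\frac1n\log\mathbb E_0Z_f^{1/\beta},$$
$$\phi_f(x)=\frac1\beta\log\sum_{z\in\mathcal A}e^{\beta(zx-f(z)-\beta\lambda^2z^2/2)},$$
$$\mathcal P(\gamma,f)=\mathsf T_\gamma\phi_f(0)+\frac{\lambda^2}2\int_0^1s(\beta-\gamma(s))\,ds.$$

**Lemma 4.** *We have $p_n(f)\to p(f):=\inf_\gamma\mathcal P(\gamma,f)$, where $\gamma:[0,1]\to[1,\beta]$ ranges over nondecreasing step functions. The function $p$ is differentiable.*

For $\pm1$ spins, the formula is due to Talagrand [13]. We use Guerra's interpolation [17] and the Aizenman–Sims–Starr scheme in the form given in [18, Chapter 3]. The use of compensated fields and differentiability to remove constraints follows [19].

*Proof.* Let $(w_j)$ be Poisson–Dirichlet weights with parameter $1/\beta$. Let $H_j$ be independent copies of $H$, with partition functions $Z_{f,j}$. The invariance property of these weights [18, Section 2.2] gives
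$$n\beta p_n(f)=\mathbb E\log\sum_jw_jZ_{f,j}.$$
This is the free energy of a system with states $(j,x)$ and overlap $\bar R=\mathbb 1\{j=j'\}R(x,x')$.

Consider any random probability measure $\langle\cdot\rangle$ with a positive semidefinite overlap kernel $Q$ bounded by $1$. Let $y_1,y_2$ be centered Gaussian fields with covariances $\beta^2\lambda^2Q$ and $\beta^2\lambda^2Q^2/2$. Define
$$\mathcal C=\mathcal C_1-\mathcal C_2=\mathbb E\log\Big\langle\sum_ze^{\widehat{zy_1}-\beta f(z)}\Big\rangle-\mathbb E\log\big\langle e^{\widehat{y_2}}\big\rangle.$$
This is a continuous function of the law of the off-diagonal overlap array. To see this, replace $\langle\cdot\rangle$ by an average over $k$ replicas, and give each replica independent Gaussian noise that raises its self-overlap to $1$. Compensation preserves the conditional means, so the error is uniformly $O(k^{-1/2})$.

*Upper bound.* By continuity, assume that $\gamma$ takes values $1<\gamma_1<\dots<\gamma_l<\beta$ on intervals $[q_{i-1},q_i)$, where $q_0=0$ and $q_l=1$. Take a Ruelle cascade with parameters $1/\beta,\gamma_1/\beta,\dots,\gamma_l/\beta$, and use its first coordinate as $j$. Put $Q=0$ for leaves with different $j$, and $Q=q_i$ for leaves whose common prefix has length $i+1$. The cascade recursion [18, Section 2.3] gives $\mathcal C=\beta\mathcal P(\gamma,f)$.

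Compare the fields $\beta H_j(x)+\sqrt n\,y_2$ and $\sum_ix_iy_{1,i}$, where the $y_{1,i}$ are independent copies of $y_1$. Since $QR=Q\bar R$, their covariances differ by
$$\tfrac12n\beta^2\lambda^2(\bar R-Q)^2\ge0.$$
Along the interpolation from the second compensated field to the first, the derivative of the free energy is $-\frac12$ times the two-replica average of this difference. Hence $n\beta p_n+n\mathcal C_2\le n\mathcal C_1$, that is, $p_n(f)\le\mathcal P(\gamma,f)$.

*Lower bound.* Add to each state an independent uniform $\tau\in\{\pm1\}^n$. The kernel
$$\tilde R=\tfrac12\mathbb 1\{j=j'\}\Big(R(x,x')+\sqrt{(2-R(x,x))(2-R(x',x'))}\,R(\tau,\tau')\Big)$$
is positive semidefinite with unit diagonal. Add the perturbation $n^{1/4}\sum_{i\ge1}2^{-i}t_i\chi_i$. Here the $\chi_i$ are independent Gaussian fields with covariances $\tilde R^i$, and the $t_i$ are independent and uniform on $[1,2]$. The free energy changes by $O(\sqrt n)$.

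Given $(t_i)$, the subsystems indexed by $j$ remain i.i.d. Poisson–Dirichlet invariance then has two consequences. The logarithm of the total partition function has $O(1)$ fluctuations, and two replicas satisfy $j\ne j'$ with probability $1/\beta$.

The first consequence gives the asymptotic Ghirlanda–Guerra identities for $\tilde R$, on average over $(t_i)$. This is [18, Theorem 3.2], whose proof uses only this concentration and the constant diagonal.

Moreover, $R(\tau,\tau')\to0$ in probability. Relative to the unperturbed Gibbs measure, the expected perturbed weight of $\{|R(\tau,\tau')|>\epsilon\}$ is at most $2e^{-n\epsilon^2/2+C\sqrt n}$. By Jensen's inequality, the normalization exceeds $e^{-\sqrt n}$ with probability tending to one. The identities therefore hold for $\bar R$ too.

The increment of the free energy from $n$ to $n+1$ spins is $\mathcal C^{(n)}+o(1)$. Here $\mathcal C^{(n)}$ is the functional $\mathcal C$ with $Q=\bar R$, for the perturbed Gibbs measure in which each $H_j$ is scaled by $\sqrt{n/(n+1)}$. Indeed, with respect to this common system, the $(n+1)$-spin Hamiltonian adds the field $zy_1$ and the $n$-spin Hamiltonian adds $y_2$. The remaining differences of covariance are $O(n^{-1/2})$.

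As in [18, Section 3.5], choose a subsequence and values of $(t_i)$ along which the overlap array converges, the identities hold, and $\lim\mathcal C^{(n)}\le\liminf\beta p_n$. An array satisfying these identities has nonnegative overlaps, and is the weak limit of any cascades whose overlap laws converge to its own [18, Section 2.4].

The limiting overlap law gives mass at least $1/\beta$ to $\{0\}$, because this set is closed and $\bar R=0$ whenever $j\ne j'$. We may therefore use the cascades from the upper bound as approximations. This gives $\lim\mathcal C^{(n)}\ge\beta p(f)$.

*Differentiability.* The function $p$ is convex, as a limit of convex functions. The cascade representation bounds the Hessian of each $\mathcal P(\gamma,\cdot)$ by $\beta$ times the identity. Thus $p(f)-\frac\beta2\sum_zf(z)^2$ is concave. A function with both properties is differentiable. ∎

*Proof of Lemma 3.* For an empirical law $\mu$, set
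$$\Lambda_n(\mu)=\frac1n\log\mathbb E_0\exp\max_{\mu_m=\mu}H(m).$$
We have $|H(m)-H(m')|\le\lambda\sqrt n\,\|Y\|_{\rm op}\|m-m'\|_2$, and the event $\|Y\|_{\rm op}>C\sqrt n$ is negligible for large $C$. Hence
$$|\Lambda_n(\mu)-\Lambda_n(\mu')|\le C'W_2(\mu,\mu')+o(1).$$
Every subsequence thus has a further subsequence converging uniformly to a continuous function $\Lambda_\infty$. It suffices to show $\Lambda_\infty=\Lambda$. The lemma then follows by covering $\mathcal M$ with finitely many small balls.

*Finite support.* Let $\mu$ have finite support $\mathcal A$, let $q=q_\mu$, and put
$$\Lambda^\beta=\min_f\Big\{p(f)+\int f\,d\mu\Big\}+\frac{\beta\lambda^2q^2}4.$$
The minimum is attained, since the expression is invariant under adding constants to $f$ and $p(f)\ge-\min f-C$. At a minimizer, $\nabla p(f)=-\mu$.

Split $Z_f$ according to the polynomially many empirical laws of $x$. By differentiability, the law contributing most to $p_n(f)$ converges to $\mu$. Comparing the sum over a given empirical law with its largest term gives
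$$\Lambda_\infty(\mu)\le\Lambda^\beta\le\Lambda_\infty(\mu)+\beta^{-1}\log|\mathcal A|.\tag{7}$$

In (1) we may restrict $f$ to $\mathcal A$, by letting it increase to infinity elsewhere. Given $(\gamma,f)$ as in Lemma 4, put
$$\tilde f(z)=f(z)+\frac{\lambda^2z^2}2\Big(\beta-\int_q^1\gamma\Big).$$
The operator $\mathsf T_\gamma$ is monotone and sends $x\mapsto zx$ to $x\mapsto zx+\frac12\lambda^2z^2\int\gamma$. Therefore $\mathsf T_{\gamma|_{[q,1]}}\phi_f\ge\tilde f^*$. Collecting terms,
$$\mathcal P(\gamma,f)+\int f\,d\mu+\frac{\beta\lambda^2q^2}4\ge\mathsf T_{\gamma|_{[0,q]}}\tilde f^*(0)+\int\tilde f\,d\mu-\frac{\lambda^2}2\int_0^qs\gamma+\frac{\lambda^2}2\int_q^1(s-q)(\beta-\gamma).$$
Hence $\Lambda^\beta\ge\Lambda(\mu)$.

If $\gamma=\beta$ on $[q,1]$, the last term vanishes and the inequality is tight up to $\beta^{-1}\log|\mathcal A|$. For large $\beta$, any pair in (1) can be extended in this way. Thus $\Lambda^\beta\to\Lambda(\mu)$, and (7) gives $\Lambda_\infty(\mu)=\Lambda(\mu)$.

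*General $\mu$.* Let $\mu_j\to\mu$ be obtained by unbiased random rounding to finer and finer grids, and put $q_j=q_{\mu_j}\ge q$. Fixing $(\gamma,f)$ in (1), and extending $\gamma$ by a constant, shows that $\limsup\Lambda(\mu_j)\le\Lambda(\mu)$.

Conversely, take $(\gamma,f)$ admissible for $\mu_j$. Let $\tilde f$ be the convex envelope of $f(z)-\frac12\lambda^2z^2\int_q^{q_j}\gamma$. Then $\tilde f^*\le\mathsf T_{\gamma|_{[q,q_j]}}f^*$, and Jensen's inequality gives
$$\int\tilde f\,d\mu\le\int\tilde f\,d\mu_j\le\int f\,d\mu_j-\frac{\lambda^2}2\int_q^{q_j}s\gamma.$$
Hence $\Lambda(\mu)\le\Lambda(\mu_j)$. It follows that $\Lambda(\mu)=\lim\Lambda(\mu_j)=\Lambda_\infty(\mu)$. ∎

### D. Proof of Necessary and Sufficient Conditions (Proposition 1 and Theorems 1–2)

*Proof of Proposition 1.* Choosing $\zeta\equiv1$ in (2) gives
$$\mathrm{TAP}(\mu)\le\int h\,d\mu+\frac{\lambda^2}4(1-q_\mu)^2.\tag{8}$$
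Choosing also $\gamma\equiv1$ and $f=-h-\psi$ in (1) gives
$$I(\mu)\ge\int\psi\,d\mu-K(q_\mu,\psi).\tag{9}$$
Since $K(q,0)=0$, we have $I\ge0$. Lemmas 2(b) and 3, together with $\mathbb E_0Z=1$, show that $\min I=0$.

Suppose $I(\mu)=0$. Apply (9) to $t\psi$ and differentiate at $t=0$. This shows that $\mu$ is the symmetrized law of $\tanh X_{q_\mu}$. Hence $g(q_\mu)=q_\mu$, and $\mu\in\{\delta_0,\mu^*\}$.

Now $\Lambda(\delta_0)=0$, and $\mathrm{TAP}(\delta_0)$ is the Sherrington–Kirkpatrick free energy at inverse temperature $\lambda$. For $\lambda>1$ it is strictly below $\lambda^2/4+\log2$ [20], so $I(\delta_0)>0$. For $\lambda\le1$ we have $\mu^*=\delta_0$.

Compactness gives lower semicontinuity of the two exponents. Mixing a minimizer with $\delta_0$ or $\delta_1$ gives upper semicontinuity. ∎

*Proof of Theorem 1.* If $\|m\|_1<\rho-\epsilon$, the list $(x^\ell)$ fails on the whole set in Lemma 2(a). Up to a negligible term, therefore,
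$$P^{(L)}_{\rm soft}(\alpha)\ge e^{-\eta n}\,\mathbb E_0\exp\Big(n\sup_{\|m\|_1<\rho-\epsilon}F(m)\Big).$$

The success set of an estimate $x$ is the union of the two sets $\{\pm R(\sigma,x)\ge\rho\}$. Their convex hulls lie in $\{\|m\|_1\ge\rho\}$. Lemma 2(b) gives, again up to a negligible term,
$$P_{\rm c}(\alpha)\le2e^{\eta n}\,\mathbb E_0\exp\Big(n\max_{\|m\|_1\ge\rho}F(m)\Big).$$
Apply Lemma 3 and let $\epsilon,\eta\to0$. ∎

*Proof of Theorem 2.* By Lemma 3, the list in Lemma 2(c) achieves the exponent $E_{\rm sp}(\alpha-\epsilon/2)-\eta$. Its size does not depend on $n$.

For $P_{\rm c}$, maximize $F$ over $\|m\|_1\ge\rho+\epsilon$ and output $\operatorname{sign}(m)$. By Lemmas 2(a) and 3, the success exponent is at most $E_{\rm sc}(\alpha-\epsilon)+\eta$.

Let $\epsilon,\eta\to0$ and combine with Theorem 1. The bound for fixed $a,b$ follows from Lemma 1. ∎

### E. Proof of the Single-Letter Formula (Theorem 3(i))

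From now on $\lambda>1$. Let $\mu_{q,\psi}$ be the law of $\varphi_\psi'(X)$, where $X$ has density proportional to $e^{\varphi_\psi}$ with respect to $\mathcal N(0,\lambda^2q)$. For $q>0$, this law is the derivative of the convex function $K(q,\cdot)$ at $\psi$.

**Lemma 5.** *Equality holds in (8) on a neighborhood of $\mu^*$. Moreover, there is $\epsilon_0>0$ such that equality holds in (9) at $\mu=\mu_{q,\psi}$ whenever:*

- *$\psi$ is even and $\epsilon_0$-Lipschitz, and $\psi-\epsilon_0z^2$ is concave;*
- *$|q-q^*|\le\epsilon_0$ and $q_\mu=q$.*

*Proof.* We use the control representation of [21], in the martingale form of [22]. Let $\gamma\ge0$ be a step function on $[s_0,s_1]$. Let $W$ be a Brownian motion with $W_{s_0}=0$, and let $M$ be a $[-1,1]$-valued martingale in the same filtration. Then
$$\mathsf T_\gamma f^*(x)\ge\mathbb E\big[M_{s_1}(x+\lambda W_{s_1})-f(M_{s_1})\big]+\frac{\lambda^2}2\int_{s_0}^{s_1}\gamma(s)\,\mathbb EM_s^2\,ds.\tag{10}$$

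Indeed, $\Phi(s,\cdot)=\mathsf T_{\gamma|_{[s,s_1]}}f^*$ solves $\partial_s\Phi+\frac{\lambda^2}2(\Phi_{xx}+\gamma\Phi_x^2)=0$. Let $d\Xi=\lambda^2\gamma M\,ds+\lambda\,dW$ with $\Xi_{s_0}=x$. The drift of $\Phi(s,\Xi_s)$ is
$$\lambda^2\gamma\big(M\Phi_x-\tfrac12\Phi_x^2\big)\le\tfrac12\lambda^2\gamma M^2.$$
Combining this with $f^*(\Xi_{s_1})\ge M_{s_1}\Xi_{s_1}-f(M_{s_1})$ gives (10). Equality holds when $M_s=\Phi_x(s,\Xi_s)$.

*Equality in (8).* For $\zeta\equiv1$ and $f=-h$, the optimal martingale started at $M_q=z$ solves $dM=\lambda(1-M^2)dW$. Draw $z$ from $\mu$ and put $\Gamma(s)=\mathbb EM_s^2$. By (10), the objective in (2) at $\zeta$, minus its value at $\zeta\equiv1$, is at least
$$\frac{\lambda^2}2\int_q^1(\zeta(s)-1)(\Gamma(s)-s)\,ds.$$
At $\mu=\mu^*$ we have $\Gamma=g$, so $\Gamma'\le g'(q^*)<1$. The derivative $\Gamma'(q+t)=\lambda^2\mathbb E(1-M_{q+t}^2)^2$ is jointly continuous in $(\mu,t)$. Since $\Gamma(q)=q$, we get $\Gamma(s)\le s$ on $[q,1]$ for $\mu$ near $\mu^*$. Thus $\zeta\equiv1$ is optimal.

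*Equality in (9).* Take the optimal martingale on $[0,q]$ for $\gamma\equiv1$, $f=-h-\psi$ and $x=0$, and again put $\Gamma(s)=\mathbb EM_s^2$. Then $\Xi$ has the law of $\lambda W$ tilted by $e^{\varphi_\psi(\Xi_q)}$. Hence $M_q$ has law $\mu$, with $\Gamma(0)=0$ and $\Gamma(q)=q$.

By (10), the objective in (1) at any other pair $(\gamma,f)$, minus its value at this pair, is at least $\frac{\lambda^2}2\int_0^q(\gamma-1)(\Gamma(s)-s)\,ds$. It suffices to show $\Gamma(s)\ge s$.

The assumptions on $\psi$ give
$$|\operatorname{artanh}\varphi_\psi'(x)-x|\le\epsilon_0,\qquad 0\le\varphi_\psi''(x)\le(1+O(\epsilon_0))\operatorname{sech}^2x.$$
Both $\varphi_\psi''$ and $\operatorname{sech}^2$ integrate to $2$, so they are $O(\epsilon_0)$-close in $L^1$. The law of $\Xi$ has density $1+O(\epsilon_0)$ relative to its law for $\psi=0$, in which case $\Gamma=g$. Also
$$\Gamma'(s)=\lambda^2\,\mathbb E\Big(\mathbb E[\varphi_\psi''(\Xi_q)\mid\Xi_s]+\operatorname{Var}[\varphi_\psi'(\Xi_q)\mid\Xi_s]\Big)^2.$$
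Therefore $\sup_{s<q}|\Gamma'(s)-g'(s)|\to0$ as $\epsilon_0\to0$.

For small $\epsilon_0$, the function $\Gamma(s)-s$ thus increases near $0$, decreases near $q$, and is positive in between. It vanishes at both endpoints, so it is nonnegative. Finally, $\mu\to\mu^*$ as $\epsilon_0\to0$, so (8) is an equality as well. ∎

We next expand $K$. Let $\psi=uz^2+v|z|$ and $A=\tanh x$. For $x\ne0$,
$$\varphi_\psi(x)-\log2\cosh x-\psi(A)=\tfrac12\psi'(A)^2(1-A^2)+o(u^2+v^2).$$
The left side is $O(u^2+v^2)$ uniformly in $x$, since $h''\le-1$. With $A=\tanh X_{q^*}$, define the positive definite form
$$\mathcal Q(u,v)=\operatorname{Var}\psi(A)+\mathbb E\big[\psi'(A)^2(1-A^2)\big].$$

Write $q=q^*+\Delta$ and $\rho=\rho_{\mu^*}+\epsilon$. The derivative of $\mathbb E|\tanh X_q|$ at $q^*$ is $\kappa(1-g'(q^*))$. As $(\Delta,u,v)\to0$, dominated convergence gives
$$uq+v\rho-K(q,\psi)=(1-g'(q^*))\Delta(u-\kappa v)+v\epsilon-\tfrac12\mathcal Q(u,v)+o(u^2+v^2+\Delta^2).\tag{11}$$

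*Proof of Theorem 3(i).* As $\alpha\downarrow\alpha^*$, the minimizers defining $E_{\rm sp}(\alpha)$ converge to $\mu^*$. Thus (9) gives "$\ge$" in (3), and the right side of (3) tends to zero.

The inner supremum in (3) is lower semicontinuous in $(q,\alpha)$ and is positive unless $g(q)=q$. The minimizing $q$ therefore tends to $q^*$. By (11) and concavity, the supremum is then attained at a point $(u,v)$ tending to zero.

For $\mu=\mu_{q,\psi}$, the optimality conditions are $q_\mu=q$, $\rho_\mu\le\rho$ and $v(\rho-\rho_\mu)=0$. Since $v\le0$, Lemma 5 applies. It shows that $I(\mu)$ equals the right side of (3). ∎

### F. Proof of Refined Conditions for One Estimate (Theorem 3(ii)–(iii))

We begin with the local behavior of the two exponents.

**Lemma 6.** *Both $E_{\rm sp}(\alpha)$ as $\alpha\downarrow\alpha^*$ and $E_{\rm sc}(\alpha)$ as $\alpha\uparrow\alpha^*$ equal $(1+o(1))(\alpha-\alpha^*)^2/(2V)$.*

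*Proof.* Let $A$ have law $\mu^*$, and let $S\in\{\pm1\}$ have conditional mean $A$. Then $SA$ has the law of $\tanh X_{q^*}$. Conditioning on $A$ shows that
$$\mathcal Q(\kappa,1)=\operatorname{Var}\big[S\operatorname{sign}A+\kappa(2SA-A^2)\big]=4V.$$
As $\epsilon=2(\alpha^*-\alpha)$, we must show that the exponents are $(1+o(1))\epsilon^2/(8V)$.

For the lower bound, take a minimizing $\mu$, so that $\Delta=q_\mu-q^*\to0$. Use (9) with $v=\epsilon/(4V)$ and $u=\kappa v+c\Delta$, for a small fixed $c>0$. In both problems $v\rho_\mu\ge v\rho$. By (11),
$$I(\mu)\ge\frac{\epsilon^2}{8V}+c(1-g'(q^*))\Delta^2-O(c|\Delta\epsilon|+c^2\Delta^2)-o(\epsilon^2+\Delta^2).$$
This is at least $(1-O(c)-o(1))\epsilon^2/(8V)$. Let $c\to0$.

For the upper bound, choose $\Delta$ proportional to $\epsilon$ so that the quadratic in (11) is maximized at $(u,v)=(\kappa,1)\epsilon/(4V)$. By concavity, the left side of (11) has a maximizer within $o(\epsilon)$ of this point. Its value there is $(1+o(1))\epsilon^2/(8V)$. If $\epsilon<0$, then $v<0$, and Lemma 5 gives a feasible $\mu$ with this value of $I$.

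If $\epsilon>0$, replace $|z|$ by $\ell(z)=\min\{|z|,z^2/\iota\}$, with $\iota=\epsilon^{2/3}$. For $u,v=O(\epsilon)$, this changes $\varphi_\psi$ by $O(\epsilon\iota)$, and only on an interval of length $O(\iota)$. So $K$ changes by $o(\epsilon^2)$, and the maximizer and maximum have the same asymptotics.

The function $\ell-z^2/\iota$ is concave and $v/\iota\to0$, so Lemma 5 applies again. The resulting $\mu$ is feasible because $\rho_\mu\ge\int\ell\,d\mu=\rho$. ∎

By Theorems 1 and 2, only achievability for $\alpha>\alpha^*$ remains. Lemmas 2(b) and 3 and Proposition 1 imply the following. For every neighborhood $O$ of $\mu^*$, there is $c>0$ such that for large $n$
$$\mathbb P\big[\exists m:\ F(m)\ge\max F-c,\ \mu_m\notin O\big]\le e^{-cn}.\tag{12}$$
Indeed, this probability is the $\mathbb P_0$-expectation of $Z$ on the event, and there $\frac1n\log Z\le\sup_{\mu_m\notin O}F+c+\eta$.

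**Lemma 7.** *There is $c_0>0$ such that the following holds with $\mathbb P$-probability at least $1-e^{-c_0n}$. For some compact convex $\mathcal B\subseteq[-1,1]^n$, the function $F+c_0\|\cdot\|_2^2$ is concave on $\mathcal B$, and $F\le\max F-c_0$ outside $\mathcal B\cup-\mathcal B$.*

*Proof.* Let $F_0$ be defined like $F$, with the right side of (8) in place of $\mathrm{TAP}$. Write $\langle\cdot\rangle$ for the posterior. By [16, Theorem 2.1], there are $\epsilon_1,t_1>0$ such that, for any fixed $\epsilon>0$, with probability tending to one some $m_\star$ has the following two properties:

- $n^{-2}\|m_\star m_\star^{\mathsf T}-\langle\sigma\sigma^{\mathsf T}\rangle\|_{\rm F}^2\le\epsilon$;
- $F_0+t_1\|\cdot\|_2^2$ is concave on $\mathcal B=\{m\in[-1,1]^n:\|m-m_\star\|_2\le\epsilon_1\}$.

Decrease $\epsilon_1$ so that (8) is an equality within distance $2\epsilon_1$ of $\mu^*$.

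We need exponential concentration of the overlap, which we obtain as in [23]. Guerra's replica-symmetric bound [17], with external field $\lambda^2t$, gives
$$\frac1n\mathbb E\log\nu\{\sigma':R(\sigma',\sigma)=t\}\le G(|t|),\qquad G(q)=\mathbb E\log\cosh X_q-\frac{\lambda^2q}2-\frac{\lambda^2q^2}4.$$
Since $G'(q)=\frac{\lambda^2}2(g(q)-q)$, the unique maximizer of $G$ is $q^*$. Also $\frac1n\mathbb E\log Z\to G(q^*)$ [4]. Apply Gaussian concentration, the fact that $\sigma$ is a posterior sample, and Markov's inequality. For some $c=c(\epsilon)>0$, with probability tending to one,
$$\big\langle\mathbb 1\{\,\big||R(\sigma^1,\sigma^2)|-q^*\big|>\epsilon\}\big\rangle\le e^{-cn}.$$

Let $F(m)\ge\max F-\eta$, with $\eta<c/3$ small. By Lemma 2(a)–(b), for every $\sigma^1$ the set $\{\sigma^2:|R(\sigma^2-m,\sigma^1)|\le\epsilon\}$ has posterior mass at least $e^{-3\eta n}$. Hence $\big||R(\sigma^1,m)|-q^*\big|\le2\epsilon$ outside posterior mass $e^{(3\eta-c)n}$. By (12), we may also assume $W_2(\mu_m,\mu^*)\le\epsilon$. Therefore
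$$n^{-2}\|mm^{\mathsf T}-\langle\sigma\sigma^{\mathsf T}\rangle\|_{\rm F}^2=R(m,m)^2-2\langle R(\sigma^1,m)^2\rangle+\langle R(\sigma^1,\sigma^2)^2\rangle=O(\epsilon).$$
So every such $m$ is within $O(\sqrt\epsilon)$ of $\pm m_\star$. For small $\epsilon$, these $m$ lie in $\pm\mathcal B$, and $F=F_0$ on $\mathcal B$. The conclusion thus holds with probability tending to one.

The conclusion is invariant under conjugating $Y$ by a diagonal sign matrix, so its conditional probability given $\sigma$ does not depend on $\sigma$. By Gaussian isoperimetry, with probability at least $1-e^{-\delta^2n/4}$ there is a matrix $Y'$ satisfying it with $\|Y-Y'\|_{\rm F}\le\delta\sqrt n$. The two versions of $F$ differ by a quadratic form bounded by $\frac12\lambda\delta\|m\|_2^2$. For small $\delta$, the conclusion persists with smaller constants. ∎

*Proof of Theorem 3(ii).* On the event of Lemma 7, let
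$$\tau=\max\Big\{\max_{\|m\|_1\le\rho}F(m),\ \max F-c_0\Big\}.$$
The set $\{m\in\mathcal B:F(m)>\tau\}$ is convex and disjoint from the $\ell_1$ ball of radius $\rho$ in $\mathbb R^n$. A separating hyperplane gives $x\in[-1,1]^n$ with $R(m,x)\ge\rho$ on this set. The decoder outputs $x$.

Since $F$ is even, $F\le\tau$ on the slab $|R(m,x)|<\rho$. This slab contains the convex hull of the failure set. By Lemma 2(b), the failure set has $\nu$-mass at most $e^{n(\tau+\eta)}$. Lemma 3 then gives an exponent of at least $\min\{E_{\rm sp}(\alpha),c_0\}$, which equals $E_{\rm sp}(\alpha)$ near $\alpha^*$. ∎

*Proof of Theorem 3(iii).* Put $E=E_{\rm sp}(\alpha)$, and define $\tau$ as above with $E$ in place of $c_0$. Let $m^\circ\in\mathcal B$ maximize $F$. The decoder outputs $x=\operatorname{sign}(m^\circ)$.

Fix $\epsilon>0$ and choose $\iota>0$ with $\mu^*([-\iota,\iota])<\epsilon$. By (12), $\mu_{m^\circ}([-\iota,\iota])<\epsilon$ outside probability $e^{-cn}$, where $c$ does not depend on $\alpha$. Take $\alpha$ so close to $\alpha^*$ that $E\le\min\{c,c_0,\epsilon c_0\iota^2\}$.

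Suppose $m\in\mathcal B$ and $F(m)>\tau$. Then $\|m\|_1>\rho$ and $\|m-m^\circ\|_2^2\le E/c_0$. On $J=\{i:m_ix_i<0\}$ we have $|m_i|+|m_i^\circ|=|m_i-m_i^\circ|$. Hence $|J|/n\le\epsilon+E/(c_0\iota^2)\le2\epsilon$, and by Cauchy–Schwarz
$$\|m\|_1-R(m,x)=\frac2n\sum_{i\in J}|m_i|\le2\sqrt{2\epsilon E/c_0}.$$

The argument for part (ii) now gives an exponent of at least $E$ at error level $\alpha+\sqrt{2\epsilon E/c_0}$. By Lemma 6, $\sqrt E=O(\alpha-\alpha^*)$. Since $\epsilon$ is arbitrary, the theorem follows. ∎
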